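\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lm}{Lemma}
\newtheorem{tw}{Theorem}
\newtheorem{wn}{Corollary}
\newtheorem{uw}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\pv}{\mathrm{p.v.}\!}
\newcommand{\fl}[1]{#1^{[\eps]}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The smallest possible amplification of round-off errors\\
       in Cauchy principal value integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the influence of errors in the values of $f$ on the integral
$\pv\int_{-1}^{1}f(x)(x-\tau)^{-1}dx$ can be reduced. For every $d\geq1$ and every
$\tau\in(-1,1)$, we construct a rule that has the smallest sum of absolute weights
among all rules with nodes in $[-1,1]$ that are exact for polynomials of degree $d$.
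The same rule has the fewest nodes. For fixed $\tau$, the minimal sum equals
$2\log d+0.2512\ldots+O(1/d)$. This is an algebraic counterpart of Szeg\H{o}'s sharp
inequality for conjugate trigonometric polynomials. We then consider an analytic
integrand without multiple zeros in $[-1,1]$, evaluated with precision $\eps$ in the
error model of Keller and Wr\'obel. For fixed $\tau$, we find up to $o(\eps)$ the
smallest error that any algorithm can guarantee near this integrand. Its leading term
is an explicit multiple of $\eps\log\log(1/\eps)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{SecIntro}

This paper concerns the accuracy with which the Cauchy principal value integral
\begin{equation}
  I_\tau(f) \,:=\, \pv\int_{-1}^{1}\frac{f(x)}{x-\tau}\,dx \qquad (-1<\tau<1)
\label{CPV}
\end{equation}
can be obtained from inexact values of a real function $f$. By a \emph{rule} we mean
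a sum $R(f)=\sum_j w_jf(x_j)$ with finitely many distinct nodes $x_j\in[-1,1]$ and
nonzero real weights, all of which may depend on $\tau$. The rule is \emph{of degree}
$d$ if it agrees with $I_\tau$ on the space $\Pi_d$ of real polynomials of degree at
most $d$. Errors of size $\eps$ in the data can change $R(f)$ by $\eps\|R\|$ and by no
more, where $\|R\|:=\sum_j|w_j|$ is the \emph{amplification factor}.

Rules for (\ref{CPV}) have a large literature, which is surveyed in \cite{Monegato}.
Rules of Gauss type appear in \cite{Piessens,Hunter,ElliottPaget}, and the $n$-point
rules of degree $2n-1$, whose nodes need not all lie in $[-1,1]$, are studied in
\cite{Diethelm}. Logarithmic factors are familiar from the stability and convergence
estimates for particular rules (see, e.g., \cite{CM,ORT}, and \cite{FermoLoi} for the
circle), and also from the lower bounds for the order of convergence in \cite{Stolle}.
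The closest exact result known to us is periodic. Szeg\H{o} \cite{Szego43} found the
sharp bound for the conjugate of a bounded trigonometric polynomial of a given order.
In that problem the position of the singularity plays no role.

Keller and Wr\'obel \cite{KW} analysed the round-off errors that arise when (\ref{CPV})
is passed to a standard adaptive quadrature. They model a computed value of $f$ by
\begin{equation}
  \fl{f}(x)=f(x+\gamma)(1+\xi), \qquad |\gamma|\leq K_1\eps,\quad |\xi|\leq K_0\eps ,
\label{Model}
\end{equation}
where $K_0,K_1>0$ are constants, and $\gamma,\xi$ may depend on $x$. For integrands with
a bounded derivative, they obtain worst case estimates of the form
$16\,\eps D_f\log(1/\mu)$, up to a constant depending on the quadrature. Here $D_f$ is a
combination of $\max|f|$ and $\max|f'|$, and $\mu$ is a lower bound for the distance from
$\tau$ to the nodes. With the values of $\mu$ used there, the estimates are of order
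$\eps\log(1/\eps)$. They also give an average case estimate of order $\eps$. All these are
upper bounds for one method, so they do not tell how much of the error is forced by the
problem itself.

We find the forced part, for polynomial and for analytic integrands. For all $d$ and
$\tau$ we identify a rule of degree $d$ with the least amplification factor, and show
that it also has the least number of nodes (Theorem~\ref{T1}). The order $\log d$ of
this factor is no surprise, and rules of Gauss type are not new. What we have not found
in the literature is the exact minimum and the fact that such a rule attains it. We
evaluate the minimum asymptotically, uniformly in $\tau$ (Theorem~\ref{T2}). For a fixed
$\tau$ and an analytic $f$ without multiple zeros in $[-1,1]$, we obtain upper and lower
bounds in the model (\ref{Model}) that differ by $o(\eps)$ (Theorem~\ref{T3}). The lower
bound holds for all algorithms, including the adaptive and nonlinear ones. In the upper
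bounds we count only the errors in the function values: the nodes, the weights and the
final summation are taken to be exact.

The rule is constructed in Section \ref{SecRule}. Section \ref{SecHF} contains the
positivity property on which its optimality rests. The three theorems are proved in
Section \ref{SecErr}, which ends with the case of random errors. A few examples are
given in Section \ref{SecNum}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical construction of the rule} \label{SecRule}

We start from the usual subtraction of the singularity,
\begin{equation}
  I_\tau(f)=f(\tau)L(\tau)+\int_{-1}^{1}\frac{f(x)-f(\tau)}{x-\tau}\,dx ,
  \qquad L(\tau):=\log\frac{1-\tau}{1+\tau} .
\label{Subtr}
\end{equation}
Let $A(g)=\sum_{j=1}^{m}\lambda_jg(x_j)$ be a quadrature for the ordinary integral
$\int_{-1}^1g(x)\,dx$, with distinct nodes in $[-1,1]$ and with all $\lambda_j>0$. Its
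\emph{index} is the number of nodes, those in the open interval $(-1,1)$ being counted
twice. For $d\geq1$, we call $A$ \emph{$(d,\tau)$-balanced} if it is exact on
$\Pi_{d-1}$, its index is at most $d+1$, the point $\tau$ is not a node, and
\begin{equation}
  \sum_{j=1}^{m}\frac{\lambda_j}{x_j-\tau}=L(\tau) .
\label{Balance}
\end{equation}
The first two conditions describe the canonical representations of the Markov--Krein
theory of moments (cf.\ \cite{KS}).

If $f\in\Pi_d$, a balanced quadrature evaluates the integral in (\ref{Subtr}) exactly,
and the terms containing $f(\tau)$ cancel by (\ref{Balance}). Therefore
\begin{equation}
  R_{d,\tau}(f):=\sum_{j=1}^{m}w_jf(x_j), \qquad w_j=\frac{\lambda_j}{x_j-\tau},
\label{Rule}
\end{equation}
is a rule of degree $d$. It has $m\leq(d+3)/2$ nodes, and equality is possible only if
both $-1$ and $1$ are among them. The symbol $R_{d,\tau}$ will denote any rule obtained
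in this way.

\begin{lm} \label{l1}
A $(d,\tau)$-balanced quadrature exists for every $d\geq1$ and every $\tau\in(-1,1)$.
\end{lm}
\begin{proof}
We use the following classical facts (see \cite[\S1.3]{Simon}). The relation
\begin{equation}
  F_\nu(z):=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)=\frac{1+zb(z)}{1-zb(z)}
\label{Cara}
\end{equation}
is a bijection between probability measures $\nu$ on the unit circle and analytic
functions $b$ in the unit disc with $|b|\leq1$. The measure is invariant under complex
conjugation if and only if $b$ has real Taylor coefficients. It consists of $r+1$ atoms
if and only if $b$ is a Blaschke product of degree $r$, and the atoms are then the
solutions of $zb(z)=1$. If $b_0$ has real coefficients and is not a finite Blaschke
product, Schur's algorithm gives numbers $\alpha_k\in(-1,1)$ and analytic functions
$b_k$, $|b_k|\leq1$, such that
\begin{equation*}
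  b_k(z)=M_k\big(z,b_{k+1}(z)\big), \qquad
  M_k(z,u):=\frac{\alpha_k+zu}{1+\alpha_kzu} \qquad (k\geq0).
\end{equation*}

Let $b_0$ correspond to $d\nu=\frac14|\sin\theta|\,d\theta$, where $\zeta=e^{i\theta}$.
For this measure, $2\int g(\re\zeta)\,d\nu=\int_{-1}^1g(x)\,dx$. Given $t\in[-1,1]$ and
$s\in\{-1,1\}$, define
\begin{equation*}
  \tilde b_{d-1}(z)=\frac{t+sz}{1+stz}, \qquad
  \tilde b_k(z)=M_k\big(z,\tilde b_{k+1}(z)\big) \quad (k=d-2,\dots,0).
\end{equation*}
Then $\tilde b_0$ is a Blaschke product of degree at most $d$ with real coefficients.
Its measure $\tilde\nu$ is invariant under conjugation and has at most $d+1$ atoms.
Thus $A(g):=2\int g(\re\zeta)\,d\tilde\nu$ is a positive quadrature of index at most
$d+1$. From
\begin{equation*}
  M_k(z,u)-M_k(z,v)=\frac{(1-\alpha_k^2)\,z\,(u-v)}{(1+\alpha_kzu)(1+\alpha_kzv)}
\end{equation*}
we get $\tilde b_0-b_0=O(z^{d-1})$, and so $F_{\tilde\nu}-F_\nu=O(z^d)$ as $z\to0$. Hence
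the two measures give the same integrals to $\cos k\theta$ for $0\leq k<d$, which means
that $A$ is exact on $\Pi_{d-1}$.

It remains to choose $t$ and $s$. Let $\tau=\cos\phi$ with $0<\phi<\pi$, and put
$z_0=e^{i\phi}$. The number $\tilde b_{d-1}(z_0)$ has modulus one, and
\begin{equation*}
  \im\tilde b_{d-1}(z_0)=\frac{s(1-t^2)\sin\phi}{|1+stz_0|^2} .
\end{equation*}
As $t$ goes from $-1$ to $1$, this number moves from $-1$ to $1$, along the upper half of
the circle if $s=1$, and along the lower half if $s=-1$. Each $M_k(z_0,\cdot)$ maps the
circle onto itself. Consequently, $\tilde b_0(z_0)$ takes every value of modulus one, and
we may select $t$ and $s$ so that
\begin{equation*}
  z_0\tilde b_0(z_0)=\frac{iy-1}{iy+1}, \qquad y=\tfrac12L(\tau)\sin\phi .
\end{equation*}
This value differs from $1$, so $\tau$ is not a node. Finally, (\ref{Cara}) gives
\begin{equation*}
  iy=F_{\tilde\nu}(z_0)=\frac12\sum_j\lambda_j\frac{1-z_0^2}{1-2x_jz_0+z_0^2}
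    =\frac{i\sin\phi}{2}\sum_j\frac{\lambda_j}{x_j-\tau},
\end{equation*}
which is (\ref{Balance}).
\end{proof}

One special case is well known (cf.\ \cite{Hunter,Piessens}). Let $P_n$ be the Legendre
polynomial, and let $Q_n(\tau)=-\frac12I_\tau(P_n)$ be the Legendre function of the second
kind. Recall that
\begin{equation}
  P_n(x)Q_n'(x)-P_n'(x)Q_n(x)=(1-x^2)^{-1} .
\label{Wronski}
\end{equation}

\begin{lm} \label{l2}
If $n\geq1$ and $Q_n(\tau)=0$, then the $n$-point Gauss--Legendre quadrature is
$(d,\tau)$-balanced for $d=2n-1$ and for $d=2n$.
\end{lm}
\begin{proof}
The quadrature has index $2n$ and is exact on $\Pi_{2n-1}$. By (\ref{Wronski}),
$P_n(\tau)\neq0$. Applying the quadrature in (\ref{Subtr}) with $f=P_n$, we obtain
$0=P_n(\tau)\big(L(\tau)-\sum_j\lambda_j/(x_j-\tau)\big)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A short detour through Hermite--Fej\'er interpolation} \label{SecHF}

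To show that (\ref{Rule}) is optimal, we need a polynomial that equals $\sgn w_j$ at the
nodes and stays between $-1$ and $1$ on the whole interval. The counting of zeros behind
the Chebyshev--Markov--Stieltjes inequalities gives only one of these two bounds on each
side of $\tau$. We obtain both from a positivity property.

Fix a $(d,\tau)$-balanced quadrature $A$, and denote its index by $\iota$. Let
$\mathcal H$ be the space of all $h\in\Pi_{\iota-1}$ whose derivative vanishes at the
nodes lying in $(-1,1)$. By Hermite interpolation, an element of $\mathcal H$ is uniquely
determined by its values at the nodes, and these values are arbitrary. Define
$h_j\in\mathcal H$ by $h_j(x_k)=\delta_{jk}$. Then
\begin{equation}
  h_j\in\Pi_d, \qquad \sum_{j=1}^m h_j\equiv1 .
\label{Unity}
\end{equation}
For the zeros of $P_n$, the nonnegativity of the $h_j$ is a classical result of Fej\'er
(see \cite[Ch.~XIV]{SzegoBook}). Interpolation with simple nodes at the endpoints goes
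back to \cite{ET,Szasz}. The argument below derives positivity directly from the exactness
of the quadrature, and so it covers all the node systems that we need.

Let $\lambda_+$ and $\lambda_-$ be the weights of $A$ at $1$ and $-1$, a weight being
zero if the point is not a node. For $h\in\mathcal H$ we have $h'\in\Pi_{d-1}$, so
\begin{equation*}
  h(1)-h(-1)=A(h')=\lambda_+h'(1)+\lambda_-h'(-1).
\end{equation*}
We may therefore define a linear functional on $\mathcal H$ by either of two expressions,
\begin{equation}
  B(h):=h(1)-\lambda_+h'(1)=h(-1)+\lambda_-h'(-1).
\label{BDef}
\end{equation}

\begin{lm} \label{l3}
For every $j$, we have $B(h_j)>0$, and $h_j(x)>0$ at each $x\in[-1,1]$ that is not a node.
\end{lm}
\begin{proof}
Let
\begin{equation*}
  \Omega(x)=(1-x)^{e_+}(1+x)^{e_-}\prod_{|x_k|<1}(x-x_k)^2 ,
\end{equation*}
where $e_\pm=1$ if $\pm1$ is a node, and $e_\pm=0$ otherwise. This polynomial has degree
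$\iota$ and is positive on $[-1,1]$ outside the nodes.

If $x_j=1$, then $h_j$ is a positive multiple of $\Omega(x)/(1-x)$. In this case either
$\lambda_-=0$ and $h_j(-1)>0$, or $\lambda_->0$, $h_j(-1)=0$ and $h_j'(-1)>0$. The second
expression in (\ref{BDef}) shows that $B(h_j)>0$. The case $x_j=-1$ is symmetric.

If $|x_j|<1$, then $h_j=vg$, where $g(x)=\Omega(x)/(x-x_j)^2$, $v\in\Pi_1$, and
$v(x_j)=1/g(x_j)>0$. The two expressions in (\ref{BDef}) give
\begin{equation*}
  B(h_j)=a_+v(1)=a_-v(-1), \qquad
  a_\pm=\begin{cases} g(\pm1), & \text{if } e_\pm=0,\\
                      \mp\lambda_\pm\, g'(\pm1), & \text{if } e_\pm=1. \end{cases}
\end{equation*}
Both $a_+$ and $a_-$ are positive, so $v(1)$ and $v(-1)$ have the same sign. The positive
number $v(x_j)$ is their convex combination. Hence $v>0$ on $[-1,1]$, and both assertions
follow.
\end{proof}

Now set
\begin{equation}
  p_{d,\tau}:=\sum_{j=1}^m\sgn(x_j-\tau)\,h_j ,
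\label{pDef}
\end{equation}
and let $\|\cdot\|_\infty$ denote the maximum norm on $[-1,1]$. From (\ref{Unity}),
Lemma \ref{l3} and $\sum_jB(h_j)=B(1)=1$, we obtain
\begin{equation}
  \|p_{d,\tau}\|_\infty\leq1, \qquad |B(p_{d,\tau})|\leq1 .
\label{pBounds}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimating round-off errors from below} \label{SecErr}

Let us define
\begin{equation*}
  \Lambda_d(\tau):=\max\{I_\tau(p):\ p\in\Pi_d,\ \|p\|_\infty\leq1\}.
\end{equation*}
Every rule $R$ of degree $d$ satisfies $\|R\|\geq\Lambda_d(\tau)$. The choice $p=\pm1$
shows that $\Lambda_d(\tau)\geq|L(\tau)|$, and the substitution $p(x)\mapsto-p(-x)$ shows
that $\Lambda_d$ is even.

\begin{tw} \label{T1}
Let $d\geq1$ and $\tau\in(-1,1)$.
\begin{itemize}
\item[(a)] The rule $R_{d,\tau}$ has the least amplification factor among all rules of
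degree $d$, and
\begin{equation}
  \Lambda_d(\tau)=\|R_{d,\tau}\|=\sum_{j=1}^m\frac{\lambda_j}{|x_j-\tau|}
  =I_\tau(p_{d,\tau}) .
\label{Exact}
\end{equation}
\item[(b)] If $\Lambda_d(\tau)>|L(\tau)|$, no other rule of degree $d$ has this factor.
\item[(c)] No rule of degree $d$ has fewer nodes than $R_{d,\tau}$.
\end{itemize}
\end{tw}
\begin{proof}
Write $p=p_{d,\tau}$. As $p\in\Pi_d$ and $p(x_j)=\sgn w_j$, (\ref{pBounds}) gives
\begin{equation*}
  \Lambda_d(\tau)\leq\|R_{d,\tau}\|=R_{d,\tau}(p)=I_\tau(p)\leq\Lambda_d(\tau),
\end{equation*}
which proves (a).

For the other parts, note that two rules of degree $d$ must coincide if they use at most
$d+1$ distinct nodes between them. Under the assumption of (b), the weights $w_j$, whose
sum is $L(\tau)$, are not all of one sign. By Lemma \ref{l3}, $|p|<1$ outside the nodes
of $R_{d,\tau}$. If $R$ has degree $d$ and $\|R\|=\Lambda_d(\tau)=R(p)$, then $|p|=1$ at
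each node of $R$. So $R$ uses only nodes of $R_{d,\tau}$. There are at most $d+1$ of
them, and hence $R=R_{d,\tau}$.

Suppose that a rule $R$ of degree $d$ has $m'<m$ nodes. The two rules must then use at
least $d+2$ distinct nodes, while $m+m'\leq2m-1\leq d+2$. It follows that they have no
common node and that $2m=d+3$. Thus $d$ is odd, and $\pm1$ are nodes of $R_{d,\tau}$. The
functional $R_{d,\tau}-R$ has $d+2$ nodes and vanishes on $\Pi_d$, so it is a multiple of
a divided difference of the even order $d+1$. Its weights at the two extreme nodes have,
therefore, the same sign. But these weights are $-\lambda_-/(1+\tau)<0$ and
$\lambda_+/(1-\tau)>0$, a contradiction.
\end{proof}

By an \emph{algorithm} we shall mean any procedure that has access to $f$ only through its
computed values at points of $[-1,1]$. It may choose the points adaptively, use any number
of them, and process the values in any way.

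\begin{wn} \label{C1}
If the values of an unknown $f\in\Pi_d$ are available with absolute errors at most $\eps$,
then the smallest error in $I_\tau(f)$ that an algorithm can guarantee is exactly
$\eps\Lambda_d(\tau)$. It is guaranteed by $R_{d,\tau}$.
\end{wn}
\begin{proof}
The upper bound is (\ref{Exact}). For any constant $c$, the two polynomials
$c\pm\eps p_{d,\tau}$ may both be evaluated as $c$ at every point, and their integrals
differ by $2\eps\Lambda_d(\tau)$.
\end{proof}

The same example applies to correctly rounded values, if $c$ is a floating point number
and $\eps$ is less than half the distance from $c$ to its nearest neighbour.

\begin{uw}
Theorem \ref{T1} is not a general property of Gaussian quadratures. For the weighted
integral $\pv\int_{-1}^1(1-x^2)f(x)x^{-1}dx$ and $d=3$, the analogue of (\ref{Rule}) has
the nodes $\pm1/\sqrt5$ and the amplification factor $4\sqrt5/3>2.98$. However, the rule
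\begin{equation*}
  \tfrac{64}{45}\big(f(\tfrac12)-f(-\tfrac12)\big)-\tfrac{2}{45}\big(f(1)-f(-1)\big)
\end{equation*}
is also exact on $\Pi_3$, and its factor is $44/15<2.94$. The constant weight entered our
proof through (\ref{BDef}).
\end{uw}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Dependence on the parameter $\tau$}

The nodes of $R_{d,\tau}$ move with $\tau$. The next lemma will allow us to estimate
$\Lambda_d$ everywhere from its values at the points described in Lemma \ref{l2}.

\begin{lm} \label{l4}
For all $d\geq1$ and $\sigma,\tau\in(-1,1)$,
\begin{equation*}
  |\Lambda_d(\tau)-\Lambda_d(\sigma)|\leq|L(\tau)-L(\sigma)| .
\end{equation*}
\end{lm}
\begin{proof}
The functions $\tau\mapsto I_\tau(p)$, where $p\in\Pi_d$ and $\|p\|_\infty\leq1$, have
uniformly bounded derivatives on compact subsets of $(-1,1)$. Thus $\Lambda_d$ is locally
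Lipschitz. Let it be differentiable at $\tau$, and put $p=p_{d,\tau}$. The function
$\sigma\mapsto\Lambda_d(\sigma)-I_\sigma(p)$ is nonnegative and vanishes at $\tau$, so its
derivative vanishes there too. Differentiating
$I_\sigma(p)=\pv\int_{-1-\sigma}^{1-\sigma}p(\sigma+u)u^{-1}du$, we get
\begin{equation*}
  \Lambda_d'(\tau)=I_\tau(p')-\frac{p(1)}{1-\tau}-\frac{p(-1)}{1+\tau}.
\end{equation*}
Since $p'$ vanishes at the interior nodes,
\begin{equation*}
  I_\tau(p')=R_{d,\tau}(p')=\frac{\lambda_+p'(1)}{1-\tau}-\frac{\lambda_-p'(-1)}{1+\tau}.
\end{equation*}
Together with (\ref{BDef}), this gives $\Lambda_d'(\tau)=B(p)L'(\tau)$. By (\ref{pBounds}),
$|\Lambda_d'|\leq|L'|$ almost everywhere. As $L$ is monotone, integration completes the
proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The size of the optimal factor}

We need some estimates of the phase of the Legendre functions. They are of a classical
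kind (cf.\ \cite[Ch.~VIII]{SzegoBook}), and we derive them in the form in which they will
be used.

\begin{lm} \label{l5}
Let $n\geq1$ and $N=n+\frac12$. On $0<\theta\leq\pi/2$, the function
$Q_n(\cos\theta)+\frac{i\pi}{2}P_n(\cos\theta)$ has a smooth, strictly increasing argument
$\psi(\theta)$ such that $\psi(0^+)=0$,
\begin{equation}
  N\theta<\psi(\theta)\leq N\theta+\frac\pi4 ,
\label{Phase0}
\end{equation}
and, for every integer $j\geq1$,
\begin{equation}
  \Big|\frac{\psi'(\theta)}{N}-1\Big|\leq\frac1{4j^2}
  \qquad\text{if}\quad N\theta\geq\big(j-\tfrac14\big)\pi .
\label{Phase1}
\end{equation}
If $P_n(\cos\theta)=0$, the Gauss--Legendre weight at $\cos\theta$ equals
$\pi\sin\theta/\psi'(\theta)$.
\end{lm}
\begin{proof}
We use the integral representation of Stieltjes,
\begin{equation*}
  Q_n(\cos\theta)+\frac{i\pi}{2}P_n(\cos\theta)
  =e^{i(n+1)\theta}\int_0^1t^n(1-t)^{-1/2}\big(1-te^{2i\theta}\big)^{-1/2}dt
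\end{equation*}
(it is the expansion in \cite[\S14.13]{DLMF}, summed by Euler's hypergeometric integral).
With $s=1-t$, we have
\begin{equation*}
  1-te^{2i\theta}=2\sin\theta\; e^{i(\theta-\pi/2)}Z, \qquad
  Z=1-\frac s2+\frac{is}{2}\cot\theta .
\end{equation*}
Hence we may take
\begin{equation*}
  \psi(\theta)=N\theta+\frac\pi4+\arg W(\theta), \qquad
  W(\theta)=\int_0^1Z^{-1/2}\,d\beta(s),
\end{equation*}
where $\beta$ is the probability measure proportional to $s^{-1/2}(1-s)^nds$. Its mean is
$1/(2n+3)<1/(2N)$. From $0\leq\arg Z<\pi/2$ we get $-\pi/4<\arg W\leq0$, which is
(\ref{Phase0}). Moreover, $\frac12\leq|Z|\leq1+s/(2\theta)$. Jensen's inequality and
differentiation under the integral sign give, respectively,
\begin{equation*}
  |W|\geq\re W\geq\frac1{\sqrt2}\Big(1+\frac1{4N\theta}\Big)^{-1/2}, \qquad
  |W'|\leq\frac1{\sqrt2}\cdot\frac1{2N\sin^2\theta}
      \leq\frac1{\sqrt2}\cdot\frac{\pi^2}{8N\theta^2}.
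\end{equation*}
If $N\theta\geq(j-\frac14)\pi\geq\frac34j\pi$, it follows that
\begin{equation*}
  \Big|\frac{\psi'}{N}-1\Big|\leq\frac{|W'|}{N|W|}
  \leq\frac{2}{9j^2}\Big(1+\frac1{3\pi}\Big)^{1/2}<\frac1{4j^2}.
\end{equation*}
Next, $\psi(0^+)=0$, because $Q_n(x)\to+\infty$ and $P_n(x)\to1$ as $x\to1$. By
(\ref{Wronski}),
\begin{equation*}
  \psi'(\theta)=\frac{\pi\sin\theta}{2}\cdot
  \frac{P_nQ_n'-P_n'Q_n}{Q_n^2+\frac{\pi^2}{4}P_n^2}\bigg|_{x=\cos\theta}>0 .
\end{equation*}
At a zero $x$ of $P_n$, the Gauss--Legendre weight is
$I_x(P_n)/P_n'(x)=-2Q_n(x)/P_n'(x)$. Comparison with the above formula proves the last
assertion.
\end{proof}

In what follows, $\gamma_E$ is Euler's constant, and
\begin{equation*}
  c_0:=2\gamma_E+2\log\frac2\pi=0.25126\ldots
\end{equation*}

\begin{tw} \label{T2}
Let $d\geq1$, $n=\lceil d/2\rceil$, and let $\tau_n$ be the largest zero of $Q_n$ in
$(-1,1)$. Then $\pi/4\leq(n+\frac12)\arccos\tau_n<\pi/2$, and, with an absolute
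constant $C$,
\begin{alignat}{2}
  &\Lambda_d(\tau)=|L(\tau)|, &\qquad&\text{if}\quad \tau_n\leq|\tau|<1, \label{Edge}\\
  &\big|\Lambda_d(\tau)-2\log d-c_0\big|\leq\frac{C}{d\sqrt{1-\tau^2}},
     &&\text{if}\quad |\tau|\leq\tau_n . \label{Bulk}
\end{alignat}
\end{tw}
\begin{proof}
We may assume that $\tau=\cos\phi$, where $0<\phi\leq\pi/2$. Then
$L(\tau)=2\log\tan(\phi/2)$. All the implied constants below are absolute. The zeros of
$P_n(\cos\theta)$ and $Q_n(\cos\theta)$ in $(0,\pi/2]$ are, respectively, the points
$\theta_j$ ($j\geq1$) and $\phi_k$ ($k\geq0$) at which $\psi(\theta_j)=j\pi$ and
$\psi(\phi_k)=(k+\frac12)\pi$. By (\ref{Phase0}),
\begin{equation}
  \big(j-\tfrac14\big)\pi\leq N\theta_j<j\pi, \qquad
  \big(k+\tfrac14\big)\pi\leq N\phi_k<\big(k+\tfrac12\big)\pi .
\label{Zeros}
\end{equation}
As $\tau_n=\cos\phi_0$, the first assertion follows.

Suppose first that $\phi=\phi_k$. Exactly $k$ Gauss--Legendre nodes lie to the right of
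$\tau$. From Lemmas \ref{l2} and \ref{l5}, (\ref{Balance}) and (\ref{Exact}), we obtain
\begin{equation}
  \Lambda_d(\tau)=2S-L(\tau), \qquad
  S=\sum_{j=1}^{k}\frac{\pi}{\psi'(\theta_j)}\cdot\frac{\sin\theta_j}{\cos\theta_j-\cos\phi}.
\label{SDef}
\end{equation}
For $k=0$, this says that $\Lambda_d(\tau_n)=-L(\tau_n)$, which is $2\log d+O(1)$ by
(\ref{Zeros}). Lemma \ref{l4} now gives $\Lambda_d(\sigma)\leq-L(\sigma)$ for
$\sigma\geq\tau_n$. The opposite inequality always holds, so (\ref{Edge}) is proved.

For $k\geq1$, we write
\begin{equation*}
  \frac{\sin\theta}{\cos\theta-\cos\phi}=\frac1{\phi-\theta}+G(\theta), \qquad
  G(\theta)=\Big(\frac12\cot\frac{\phi-\theta}2-\frac1{\phi-\theta}\Big)
            -\frac12\cot\frac{\phi+\theta}2 .
\end{equation*}
The mean value theorem for $\psi$ on $[\theta_j,\phi]$ and (\ref{Phase1}) imply that
\begin{equation}
  \sum_{j=1}^k\frac{\pi}{\psi'(\theta_j)(\phi-\theta_j)}
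  =\sum_{j=1}^k\frac{1+O(j^{-2})}{k+\frac12-j}=\log(4k)+\gamma_E+O(k^{-1}).
\label{Sum1}
\end{equation}
The maximum of $|G|$ and the total variation of $G$ on $[0,\phi]$ are both $O(1/\phi)$.
By (\ref{Phase1}), replacing $\psi'(\theta_j)$ with $N$ in
$\sum_j\pi G(\theta_j)/\psi'(\theta_j)$ changes this sum by $O(1/(N\phi))=O(1/k)$. By
(\ref{Zeros}), the result is a Riemann sum with step $\pi/N$ on $[0,k\pi/N]$, and
$0<\phi-k\pi/N<\pi/N$. Therefore
\begin{equation}
  \sum_{j=1}^k\frac{\pi G(\theta_j)}{\psi'(\theta_j)}
  =\int_0^\phi G(\theta)\,d\theta+O(k^{-1})=\log\frac{\tan(\phi/2)}{\phi}+O(k^{-1}).
\label{Sum2}
\end{equation}
When (\ref{Sum1}) and (\ref{Sum2}) are inserted in (\ref{SDef}), the terms with
$\tan(\phi/2)$ cancel. Since $k/\phi=(N/\pi)(1+O(1/k))$, $4N=2d+O(1)$ and $k\leq d$, we
arrive at
\begin{equation}
  \Lambda_d(\cos\phi_k)=2\log d+c_0+O\Big(\frac1{k+1}\Big).
\label{AtZeros}
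\end{equation}
As we have seen, this is also true for $k=0$.

Finally, let $\phi_0\leq\phi\leq\pi/2$, and take the largest $k$ with $\phi_k\leq\phi$.
Then $N\phi<\psi(\phi)<(k+\frac32)\pi$, and Lemma \ref{l4} gives
\begin{equation*}
  |\Lambda_d(\cos\phi)-\Lambda_d(\cos\phi_k)|\leq\int_{\phi_k}^{\phi}\frac{2\,d\theta}{\sin\theta}
  \leq\pi\log\frac{k+3/2}{k+1/4}=O\Big(\frac1{k+1}\Big).
\end{equation*}
Because $d\sqrt{1-\tau^2}\leq2N\phi\leq3\pi(k+1)$, the estimate (\ref{Bulk}) follows from
(\ref{AtZeros}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The worst case -- analytic integrands}

From now on, $\tau$ is fixed. In the model (\ref{Model}), the size of the error depends
on $x$. We show first that the rule $R_{d,\tau}$, which takes no account of this, remains
optimal up to $o(1)$. For a Lipschitz function $\eta$ on $[-1,1]$ and a real $\kappa>0$,
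define
\begin{equation}
  \Phi_\kappa(\eta):=\eta(\tau)\,(2\log\kappa+c_0)
     +\int_{-1}^1\frac{\eta(x)-\eta(\tau)}{|x-\tau|}\,dx .
\label{PhiDef}
\end{equation}

\begin{lm} \label{l6}
Let $\eta$ be a Lipschitz function on $[-1,1]$, and let $d\to\infty$.
\begin{itemize}
\item[(a)] The nodes and weights of $R_{d,\tau}$ satisfy
$\sum_j|w_j|\,\eta(x_j)=\Phi_d(\eta)+o(1)$. This holds uniformly for functions $\eta$
with a common bound and a common Lipschitz constant.
\item[(b)] If $\eta>0$, there exist $v_d\in\Pi_d$ such that $|v_d|\leq\eta$ on $[-1,1]$ and
$I_\tau(v_d)\geq\Phi_d(\eta)-o(1)$.
\end{itemize}
\end{lm}
\begin{proof}
Let $A_d$ be the balanced quadrature behind $R_{d,\tau}$. By (\ref{Exact}),
\begin{equation*}
  \sum_j|w_j|\,\eta(x_j)=\eta(\tau)\Lambda_d(\tau)+A_d(g), \qquad
  g(x)=\frac{\eta(x)-\eta(\tau)}{|x-\tau|}.
\end{equation*}
The quadratures $A_d$ are positive and exact on $\Pi_{d-1}$. As measures, they therefore
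converge weakly to the Lebesgue measure on $[-1,1]$. The functions $g$ in question are
uniformly bounded, and they are equicontinuous outside every neighbourhood of $\tau$. Thus
$A_d(g)\to\int_{-1}^1g(x)\,dx$ uniformly, and (a) follows from Theorem \ref{T2}.

To prove (b), set $r=\lfloor\sqrt d\rfloor$. By Jackson's theorem, for large $d$ there is
$q\in\Pi_r$ with $0\leq\eta-C_\eta/r\leq q\leq\eta$, where $C_\eta$ depends only on $\eta$.
Let $p=p_{d-r,\tau}$ and $v_d=pq$, so that $v_d\in\Pi_d$ and $|v_d|\leq\eta$. The numbers
$e_j=|w_j|-w_jp(x_j)$ are nonnegative, and Theorems \ref{T1} and \ref{T2} show that
\begin{equation*}
  \sum_je_j=\Lambda_d(\tau)-\Lambda_{d-r}(\tau)\to0 .
\end{equation*}
Consequently,
\begin{equation*}
  I_\tau(v_d)=R_{d,\tau}(pq)=\sum_j\big(|w_j|-e_j\big)q(x_j)
  \geq\sum_j|w_j|\,\eta(x_j)-\frac{C_\eta}{r}\Lambda_d(\tau)-\|\eta\|_\infty\sum_je_j .
\end{equation*}
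The last two terms tend to zero.
\end{proof}

For $\rho>1$, let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes add
up to $\rho$. Let $\mathcal A_\rho$ be the space of bounded analytic functions in
$\mathcal E_\rho$ that are real on the real axis, with the norm
$\|f\|_\rho=\sup_{\mathcal E_\rho}|f|$. We use three classical inequalities (see, e.g.,
\cite{DL}). The Chebyshev coefficients of $f\in\mathcal A_\rho$ satisfy
$|a_k|\leq2\|f\|_\rho\,\rho^{-k}$. For $v\in\Pi_d$, we have
$\|v\|_\rho\leq\rho^d\|v\|_\infty$ and $\|v'\|_\infty\leq d^2\|v\|_\infty$. We set
\begin{equation*}
  \eta_f(x):=K_0|f(x)|+K_1|f'(x)|, \qquad \kappa:=\frac{\log(1/\eps)}{\log\rho}.
\end{equation*}

\begin{tw} \label{T3}
Fix $\tau\in(-1,1)$, $\rho>1$ and $K_0,K_1>0$. Assume that the computed values obey
(\ref{Model}), and let $\eps\to0$.
\begin{itemize}
\item[(a)] If $d=\lceil\kappa+\sqrt\kappa\,\rceil$, then, uniformly for $f$ in bounded subsets
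of $\mathcal A_\rho$ and for all errors allowed by (\ref{Model}),
\begin{equation*}
  \big|R_{d,\tau}(\fl{f})-I_\tau(f)\big|\leq\eps\big(\Phi_\kappa(\eta_f)+o(1)\big).
\end{equation*}
\item[(b)] Let $f\in\mathcal A_\rho$ be fixed, and let $f$ and $f'$ have no common zero in
$[-1,1]$. There are polynomials $u_\eps$, with $\|u_\eps\|_\rho\to0$ and
$\Phi_\kappa(\eta_{f\pm u_\eps})=\Phi_\kappa(\eta_f)+o(1)$, that have the following property.
Every algorithm, for one of the two integrands $f\pm u_\eps$ and some errors allowed by
(\ref{Model}), commits an error of at least
\begin{equation*}
  \eps\big(\Phi_\kappa(\eta_f)-o(1)\big).
\end{equation*}
The term $o(1)$ does not depend on the algorithm.
\end{itemize}
\end{tw}
\begin{proof}
Uniformly for $F$ in a bounded subset of $\mathcal A_\rho$ and $x\in[-1,1]$, Taylor's formula
gives
\begin{equation}
  F(x+\gamma)(1+\xi)=F(x)+\gamma F'(x)+\xi F(x)+O(\eps^2).
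\label{Taylor}
\end{equation}
On such a subset, the functions $\eta_F$ have a common bound and a common Lipschitz constant.

(a) By (\ref{Taylor}), $|\fl{f}-f|\leq\eps\eta_f+O(\eps^2)$. Since $d/\kappa\to1$,
Lemma \ref{l6}(a) yields
\begin{equation*}
  \big|R_{d,\tau}(\fl{f})-R_{d,\tau}(f)\big|
  \leq\eps\sum_j|w_j|\,\eta_f(x_j)+O(\eps^2\log d)=\eps\big(\Phi_\kappa(\eta_f)+o(1)\big).
\end{equation*}
The Chebyshev series of $f$ converges in $C^1[-1,1]$, so $I_\tau$ may be applied to it term
by term. By Theorems \ref{T1} and \ref{T2},
\begin{equation*}
  |R_{d,\tau}(f)-I_\tau(f)|\leq\sum_{k>d}|a_k|\big(\Lambda_d(\tau)+\Lambda_k(\tau)\big)
  =O(\rho^{-d}\log d)=O\big(\eps\rho^{-\sqrt\kappa}\log\kappa\big)=o(\eps).
\end{equation*}

(b) Here $\min\eta_f>0$. Take $d=\lfloor\kappa-\sqrt\kappa\rfloor$, let $v_d$ be given by
Lemma \ref{l6}(b) for $\eta=\eta_f$, and put $u_\eps=\eps(1-\sqrt\eps)\,v_d$. Then
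\begin{equation}
  \|u_\eps\|_\rho\leq\|\eta_f\|_\infty\,\rho^{-\sqrt\kappa}\to0, \qquad
  I_\tau(u_\eps)\geq\eps\big(\Phi_\kappa(\eta_f)-o(1)\big).
\label{uProps}
\end{equation}
Let $F$ be either of the functions $f\pm u_\eps$. We have
\begin{equation*}
  \|\eta_F-\eta_f\|_\infty\leq K_0\|u_\eps\|_\infty+K_1\|u_\eps'\|_\infty=O(\eps\kappa^2).
\end{equation*}
This and dominated convergence in (\ref{PhiDef}) show that
$\Phi_\kappa(\eta_F)=\Phi_\kappa(\eta_f)+o(1)$.

For a given $x$, the values $F(x+\gamma)(1+\xi)$ allowed by (\ref{Model}) fill an interval.
Choosing extreme $\gamma$ and $\xi$ of suitable signs in (\ref{Taylor}), we see that this
interval contains every number whose distance from $F(x)$ is at most
$\eps\eta_f(x)-O(\eps^2\kappa^2)$. On the other hand,
\begin{equation*}
  |f(x)-F(x)|\leq\eps\eta_f(x)-\eps^{3/2}\min\eta_f .
\end{equation*}
Hence, for small $\eps$ and all $x\in[-1,1]$, the number $f(x)$ is an allowed computed value
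of both $f+u_\eps$ and $f-u_\eps$. An algorithm that receives these values returns the same
result for the two integrands. Their integrals differ by $2I_\tau(u_\eps)$, and
(\ref{uProps}) completes the proof.
\end{proof}

Written out, the optimal error in Theorem \ref{T3} is
\begin{equation}
  \eps\,\eta_f(\tau)\Big(2\log\log\frac1\eps-2\log\log\rho+c_0\Big)
  +\eps\int_{-1}^1\frac{\eta_f(x)-\eta_f(\tau)}{|x-\tau|}\,dx+o(\eps).
\label{Final}
\end{equation}
In the implementation described in \cite{KW}, the maxima of $|f|$ and $|f'|$ are replaced,
on heuristic and experimental grounds, by quantities computed at or near $\tau$. The formula
(\ref{Final}) shows that the leading term of the optimal error is indeed local, and it gives
the contribution of the rest of the interval.

\begin{uw}
The order $\eps\log(1/\eps)$ in \cite{KW} cannot be lowered when only a bound for the
derivative is known and the values carry absolute errors of size $\eps$. This is elementary.
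For $\eps<1-|\tau|$, the function $u(x)=\max\{-\eps,\min\{\eps,x-\tau\}\}$ has Lipschitz
constant $1$, both $u$ and $-u$ may be evaluated as zero, and
$I_\tau(u)=2\eps+\eps\log\big((1-\tau^2)/\eps^2\big)$.
\end{uw}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The average case -- independent errors}

The average case estimate of \cite{KW} treats the errors as independent random variables,
and it stays of the same size as the number of nodes grows. The constant $\Lambda_d(\tau)$
also tells how much can be gained in such a model. The argument is that of Elfving
\cite{Elfving} for optimal designs.

\begin{wn} \label{C2}
Assume that the errors of different evaluations of $f$, also of repeated ones at one point,
are independent, with mean zero and variance $\sigma^2$. For every fixed linear combination
of $M$ evaluations at prescribed points of $[-1,1]$ that agrees with $I_\tau$ on $\Pi_d$, the
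standard deviation of the result is at least $\sigma\Lambda_d(\tau)/\sqrt M$. If $M$ exceeds
the number $m$ of nodes of $R_{d,\tau}$, there is such a combination whose standard deviation
is at most $\sigma\Lambda_d(\tau)/\sqrt{M-m}$.
\end{wn}
\begin{proof}
If $c_1,\dots,c_M$ are the coefficients of the combination, its variance is
\begin{equation*}
  \sigma^2\sum_ic_i^2\geq\frac{\sigma^2}{M}\Big(\sum_i|c_i|\Big)^2
  \geq\frac{\sigma^2\Lambda_d(\tau)^2}{M}.
\end{equation*}
Conversely, replace $f(x_j)$ in (\ref{Rule}) with the mean of
$M_j=\lceil(M-m)|w_j|/\Lambda_d(\tau)\rceil$ evaluations. By (\ref{Exact}), we have
$\sum_jM_j\leq M$ and $\sum_jw_j^2/M_j\leq\Lambda_d(\tau)^2/(M-m)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical examples} \label{SecNum}

Let $d=2$ and $0\leq\tau<\tau_1\simeq0.834$. The balanced quadrature has the nodes $1$ and
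\begin{equation*}
  y=\tau-\frac{2}{2-(1-\tau)L(\tau)}\in[-1,0),
\end{equation*}
with the weights $-2y/(1-y)$ and $2/(1-y)$, respectively. The extremal polynomial is
$2(x-y)^2/(1-y)^2-1$. For $\tau=\frac12$, we get
\begin{equation*}
  R_{2,1/2}(f)\simeq0.886\,f(1)-1.985\,f(-0.2845), \qquad \Lambda_2(\tfrac12)\simeq2.871 .
\end{equation*}
Thus the unique optimal rule may use an endpoint of the interval.

If $\tau=0$ and $n$ is even, then $Q_n(0)=0$. By Lemma \ref{l2} and Theorem \ref{T1}, the rule
of Piessens \cite{Piessens}, i.e.\ the $n$-point Gauss--Legendre quadrature applied to
$f(x)/x$, is the unique most stable rule of degree $2n$. We may compare it with the
transformation used in \cite{KW}, which for $\tau=0$ reads
\begin{equation}
  I_0(f)=\int_0^1\frac{f(x)-f(-x)}{x}\,dx .
\label{Sym}
\end{equation}
The $n$-point Gauss--Legendre quadrature on $[0,1]$ turns (\ref{Sym}) into another rule of
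degree $2n$, with $2n$ nodes. In terms of the Gauss--Legendre nodes and weights on $[-1,1]$,
its amplification factor is
\begin{equation*}
  2\sum_{j=1}^n\frac{\lambda_j}{1-x_j}=2\int_{-1}^1\frac{1-P_n(x)}{1-x}\,dx
  =4\sum_{k=1}^n\frac1k .
\end{equation*}
This is asymptotically twice the minimum. Table \ref{Tab1} lists a few values, obtained from
the tabulated Gauss--Legendre nodes and weights. In its last column we use $d+1$ in place of
$d$, which is within the error term of (\ref{Bulk}).

\begin{table}[!ht]
\centering
\caption{\small Amplification factors of two rules of degree $d=2n$ for $\tau=0$.}
\label{Tab1}
\vspace{1ex}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cc|cc|c}\hline
 & \multicolumn{2}{c|}{Gauss--Legendre in (\ref{Sym})} & \multicolumn{2}{c|}{The optimal rule} & \\
$d$ & nodes & factor & nodes & $\Lambda_d(0)$ & $2\log(d+1)+c_0$\\\hline
 $4$ &  $4$ &  $6.000$ &  $2$ & $3.464$ & $3.470$\\
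 $8$ &  $8$ &  $8.333$ &  $4$ & $4.644$ & $4.646$\\
$12$ & $12$ &  $9.800$ &  $6$ & $5.381$ & $5.381$\\
$24$ & $24$ & $12.413$ & $12$ & $6.689$ & $6.689$\\\hline
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and closing remarks}

For the integral (\ref{CPV}) and a prescribed degree, one rule minimises both the
amplification of errors and the number of nodes. Its amplification factor is the exact limit
for all algorithms on polynomials of that degree. For analytic integrands without multiple
zeros in $[-1,1]$, the worst case order $\eps\log(1/\eps)$ can be reduced to
$\eps\log\log(1/\eps)$, and no algorithm can improve on (\ref{Final}) by a fixed multiple of
$\eps$ throughout a neighbourhood of the integrand.

The optimal rule is not a substitute for an adaptive routine. Its nodes depend on $\tau$, and
the choice of the degree in Theorem \ref{T3} requires the knowledge of $\rho$. We have also not
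analysed the floating point computation of its nodes and weights. The lower bounds are
unaffected by these limitations, so they can serve as a benchmark for any method and for any
worst case estimate of its round-off errors.

\begin{thebibliography}{99}\small

\bibitem{CM} G.~Criscuolo, G.~Mastroianni, On the convergence of an interpolatory product rule
for evaluating Cauchy principal value integrals, Math. Comp. 48 (1987) 725--735.

\bibitem{DL} R.A.~DeVore, G.G.~Lorentz, Constructive Approximation, Springer, Berlin, 1993.

\bibitem{Diethelm} K.~Diethelm, Gaussian quadrature formulae of the third kind for Cauchy
principal value integrals: basic properties and error estimates, J. Comput. Appl. Math. 65
(1995) 97--114.

\bibitem{ET} E.~Egerv\'ary, P.~Tur\'an, Notes on interpolation V. On the stability of
interpolation, Acta Math. Acad. Sci. Hungar. 9 (1958) 259--267.

\bibitem{Elfving} G.~Elfving, Optimum allocation in linear regression theory, Ann. Math.
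Statist. 23 (1952) 255--262.

\bibitem{ElliottPaget} D.~Elliott, D.F.~Paget, Gauss type quadrature rules for Cauchy principal
value integrals, Math. Comp. 33 (1979) 301--309.

\bibitem{FermoLoi} L.~Fermo, V.~Loi, Approximation of the Hilbert transform on the unit circle,
arXiv:2409.07810.

\bibitem{Hunter} D.B.~Hunter, Some Gauss-type formulae for the evaluation of Cauchy principal
values of integrals, Numer. Math. 19 (1972) 419--424.

\bibitem{KS} S.~Karlin, W.J.~Studden, Tchebycheff Systems: With Applications in Analysis and
Statistics, Interscience, New York, 1966.

\bibitem{KW} P.~Keller, I.~Wr\'obel, Roundoff errors in the problem of computing Cauchy principal
value integrals, arXiv:1111.2283.

\bibitem{Monegato} G.~Monegato, The numerical evaluation of one-dimensional Cauchy principal
value integrals, Computing 29 (1982) 337--354.

\bibitem{ORT} D.~Occorsio, M.G.~Russo, W.~Themistoclakis, Filtered integration rules for finite
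Hilbert transforms, arXiv:2109.10634.

\bibitem{DLMF} F.W.J.~Olver et al.\ (eds.), NIST Handbook of Mathematical Functions, Cambridge
University Press, 2010.

\bibitem{Piessens} R.~Piessens, Numerical evaluation of Cauchy principal values of integrals,
BIT 10 (1970) 476--480.

\bibitem{Simon} B.~Simon, Orthogonal Polynomials on the Unit Circle, Part 1, Amer. Math. Soc.,
Providence, 2005.

\bibitem{Stolle} H.W.~Stolle, R.~Strau\ss, On the numerical integration of certain singular
integrals, Computing 48 (1992) 177--189.

\bibitem{Szasz} P.~Sz\'asz, On quasi-Hermite--Fej\'er interpolation, Acta Math. Acad. Sci.
Hungar. 10 (1959) 413--439.

\bibitem{Szego43} G.~Szeg\H{o}, On conjugate trigonometric polynomials, Amer. J. Math. 65 (1943)
532--536.

\bibitem{SzegoBook} G.~Szeg\H{o}, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence,
1975.

\end{thebibliography}

\end{document}
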